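\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\newcommand{\stir}[2]{\genfrac\{\}{0pt}{}{#1}{#2}}

\begin{document}

\title{Tight Monotone Circuit Lower Bounds for the\\ Workflow Satisfiability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Workflow Satisfiability Problem (WSP), $k$ steps have to be given to authorized users so that certain constraints hold. The problem can be solved in time $O^*(2^k)$ for regular constraints and in time $O^*(2^{k\log_2 k})$ for user-independent constraints. Gutin and Wahlstr\"om (2016) proved both bounds optimal under the Strong Exponential Time Hypothesis, of which refutations have recently been announced. In this note we use no hypothesis, and instead restrict the model to monotone real circuits, which capture subtraction-free dynamic programming. For regular constraints, the optimal base in this model is $3$ rather than $2$. Size $O^*(3^k)$ suffices, and for every $c<1$ size $3^{ck}$ is necessary, already for three users and polynomially many steps-per-user counting constraints of arity $O(\log k)$. For user-independent constraints, the optimal dependence on $k$ in this model is the Bell number $B_k$, up to a factor $2^{o(k)}$. This lower bound uses polylogarithmic arity, and for every $c<1$ a constant arity gives the bound $2^{ck\log_2 k}$.
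\end{abstract}

\section{Introduction}

The Workflow Satisfiability Problem (WSP) comes from access control. The $k$ \emph{steps} of a business process have to be distributed among $n$ \emph{users}, in a way that respects \emph{authorization lists} and \emph{constraints}. As $k$ is usually small, it is taken as the parameter. Crampton \emph{et al.}~\cite{CGY} solved the WSP with \emph{regular} constraints in time $O^*(2^k)$, and Cohen \emph{et al.}~\cite{Cohen} solved the WSP with \emph{user-independent} constraints in time $O^*(2^{k\log k})$.\footnote{Logarithms are binary, and $O^*$ suppresses factors polynomial in the numbers of steps, users and constraints.} Gutin and Wahlstr\"om~\cite{GW} showed that neither exponent can be multiplied by a constant $c<1$ if the Strong Exponential Time Hypothesis (SETH) holds. However, two preprints of October 2026 give subexponential algorithms for SAT with any fixed clause width~\cite{Claude,OpenAI} (see also~\cite{MIT}), contradicting SETH. It is therefore natural to ask what can be proved about the two running times without a hypothesis.

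We answer this question for monotone circuits, that is, for algorithms which evaluate fixed recurrences and never subtract or negate. In this model both lower bounds of~\cite{GW} hold unconditionally, and both can be raised. The first rises from $2^{ck}$ to $3^{ck}$, and the second from $2^{ck\log k}$ to $B_k2^{-o(k)}$, where the Bell number $B_k$ counts the partitions of a $k$-set. Simple circuits show that this is as far as they can be raised.

The rest of this section defines the problem, the constraints and the model, states the results, and relates them to earlier work. The proofs are in Section~\ref{sec:lb}.

\paragraph{WSP.} A \emph{workflow} consists of a set $S$ of $k$ steps, a set $U$ of $n$ users, a list $A(s)\subseteq U$ for every $s\in S$, and a set $C$ of constraints. A constraint has a \emph{scope} $T\subseteq S$ and specifies which functions $T\to U$ satisfy it. Its \emph{arity} is $|T|$. A \emph{plan} is a function $\pi\colon S\to U$. It is \emph{authorized} if $\pi(s)\in A(s)$ for all $s$, and \emph{valid} if in addition it satisfies all constraints. The WSP asks whether a valid plan exists. Its parameterized study was started by Wang and Li~\cite{WangLi}. We write $[p]=\{1,\dots,p\}$.

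\paragraph{WSP Constraints.} A constraint is \emph{user-independent} if it is invariant under permutations of $U$. Whether a plan satisfies such a constraint depends only on its \emph{pattern}, the partition of $S$ into the nonempty sets $\pi^{-1}(u)$. A constraint with scope $T$ is \emph{regular} if there is a family $\cE$ of subsets of $T$, containing $\emptyset$, such that $\pi$ satisfies the constraint exactly when $\pi^{-1}(u)\cap T\in\cE$ for every user $u$ (see~\cite{GKW} for this form of the definition). Regular constraints are user-independent.

The \emph{steps-per-user counting constraint} $(t_1,t_2,T)$ is the regular constraint in which $\cE$ consists of $\emptyset$ and the sets of size between $t_1$ and $t_2$. Our lower bound needs only the constraint $(1,|T|-1,T)$, which was also used in~\cite{GW}. It says that nobody performs all of $T$, and we denote it by $\mathrm{split}(T)$.

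\paragraph{Monotone Algorithms for the WSP.} A \emph{template} is a triple $(S,U,C)$. Its \emph{satisfiability function} has a Boolean variable $a_{s,u}$ for every step $s$ and user $u$, meaning that $u\in A(s)$, and a Boolean variable $x_\sigma$ for every $\sigma\in C$, meaning that $\sigma$ is waived. The value of the function is $1$ if some authorized plan satisfies all constraints that are not waived, and $0$ otherwise. This function is monotone.

By a \emph{monotone circuit} we mean a monotone real circuit~\cite{HC,Pudlak}. This is a directed acyclic graph whose sources are variables or real constants, and in which every other node applies a function $\RR^2\to\RR$, nondecreasing in both arguments, to its two predecessors. The output must be correct on all Boolean inputs, and the \emph{size} is the number of nodes. The gates are otherwise arbitrary. They include AND, OR, minimum, maximum, sums, products of nonnegative numbers, and thresholds. The model thus contains pure dynamic programming in the sense of~\cite{Jukna}, and the circuit may depend on the template in any way. The model does not contain inclusion--exclusion, on which the algorithm of~\cite{CGY} rests, nor input-dependent control flow, such as the pruning in the backtracking algorithm of~\cite{KGG}.

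We prove the following about monotone circuits.
\begin{itemize}
\item For every $c<1$, there are templates with three users and $k^{O(1)}$ constraints $\mathrm{split}(T)$ of arity $O(\log k)$ which require size $3^{ck}$ (Theorem~\ref{thm:reg}).
\item For every $c<1$, there are templates with $k^{O(1)}$ user-independent constraints of constant arity which require size $2^{ck\log k}$. With polylogarithmic arity and quasi-polynomially many constraints, size $B_k2^{-o(k)}$ is required. In both cases $n\le k$ (Theorem~\ref{thm:ui}).
\item Size $O^*(3^k)$ suffices for regular constraints, and size $O^*(B_k2^{o(k)})$ suffices for user-independent constraints (Theorem~\ref{thm:upper}).
\end{itemize}
So for three users, no monotone circuit has a better base than the enumeration of all $3^k$ plans, although a single subtraction lowers the base to $2$. Note that Theorem~\ref{thm:reg} uses logarithmic arity, while the conditional bound of~\cite{GW} needs only constant arity. We do not know whether constant arity forces the base $3$.

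\paragraph{Related Work.} We use the approximation method of Razborov~\cite{Razborov} and Alon and Boppana~\cite{AB}. Robust sunflowers, and their derivation from Janson's inequality, are due to Rossman~\cite{Rossman}; see~\cite{CKR,CGRSS} for later uses. Our unsatisfiable inputs hide Tseitin constraints~\cite{Tseitin} behind random tables, as in the lifting theorems of~\cite{GGKS,LMMPZ,dRV}. Theorem~\ref{thm:ui} combines these known ideas with the reduction of~\cite{GW}, and its constant-arity part is close to what lifting already gives.

The main contribution is Theorem~\ref{thm:reg}. For weighted or counting versions of set partitioning, with one input for each subset, lower bounds of order about $3^k$ can be approached by counting monomials as in~\cite{JS}. Such bounds are only polynomial in the number of inputs, so they exclude nothing in $O^*$ notation, and they do not apply to the decision problem. The reduction of~\cite{GW} has two users and so cannot give more than $2^k$. With three users, a regular constraint examines one user's set at a time, so it cannot express an arbitrary relation over three values. The three sets are linked only by the fact that they partition $S$. We capture this link by a random weight function $w\colon S\to\ZZ_q$ with $w(S)\ne0$, and force the set of each user to have weight zero. The argument then needs every sufficiently spread family of sets to contain many sets of weight zero, with failure probability far below $3^{-k}$. Pairwise independence is too weak for this, and we use a bound on higher additive energies in the cube. Sharp bounds of that kind appear in~\cite{KT,dDGIM}. We prove the rough one that we need.

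\section{Lower Bounds}\label{sec:lb}

We begin with the statement about random weights. For a function $w$ and a set $X$, let $w(X)=\sum_{s\in X}w(s)$.

\begin{lemma}\label{lem:hash}
For every $\delta>0$ there is a prime $q$ such that the following holds for all sufficiently large $N$. Let $\mu$ be a probability distribution on the subsets of $[N]$ in which every set has probability at most $2^{-\delta N}$, and let $w\colon[N]\to\ZZ_q$ be uniformly random. Then
\[
\Pr_w\Big[\mu\{X: w(X)=0\}<\frac1{2q}\Big]\le 2^{-10N}.
\]
\end{lemma}
\begin{proof}
Identify sets with vectors in $\{0,1\}^N$. We first find $m=m(\delta)$ such that, for large $N$, independent samples $X_1,\dots,X_m$ from $\mu$ satisfy
\begin{equation}\label{eq:sum}
\Pr[X_1+\dots+X_m=z]\le 2^{-11N}\quad\text{for every }z\in\ZZ^N.
\end{equation}
Choose $\tau\in(0,1/2)$ with $1+\sqrt\tau\le2^{\delta/8}$. For $x$ in the support of $\mu$, call a coordinate $s$ \emph{open} in $x$ if, given that a sample agrees with $x$ before $s$, both values of its $s$'th bit have probability at least $\tau$. Let $\mathrm{op}(x)$ be the number of open coordinates. The square roots of the two conditional probabilities sum to at most $\sqrt2$ at an open coordinate, and to at most $1+\sqrt\tau$ at any other. Summing out the coordinates from last to first gives
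\[
\sum_x\sqrt{\mu(x)}\,2^{-\mathrm{op}(x)/2}\le(1+\sqrt\tau)^N\le2^{\delta N/8}.
\]
Call $x$ \emph{poor} if $\mathrm{op}(x)\le\delta N/2$. Since $\mu(x)\le2^{-\delta N/2}\sqrt{\mu(x)}$, a sample is poor with probability at most $2^{-\delta N/2+\delta N/4+\delta N/8}=2^{-\delta N/8}$. So the probability that at least $m/2$ samples are poor is at most $2^{m-\delta mN/16}$.

Call a coordinate \emph{busy} if it is open in at least $\delta m/8$ samples. If fewer than $m/2$ samples are poor, then $\sum_i\mathrm{op}(X_i)\ge\delta mN/4$, and so at least $\delta N/8$ coordinates are busy. Reveal the coordinates in order, in all samples at once. The coordinates before $s$ determine whether $s$ is busy, and given them the $m$ bits at $s$ are independent. If $s$ is busy, then by Fourier inversion these bits sum to $z_s$ with conditional probability at most
\[
\rho_m=\int_0^1\big|1-\tau+\tau e^{2\pi i\xi}\big|^{\delta m/8}\,d\xi .
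\]
Here we used that $|1-\lambda+\lambda e^{2\pi i\xi}|^2=1-2\lambda(1-\lambda)(1-\cos2\pi\xi)$ does not increase with $\lambda(1-\lambda)$. Hence the probability in~\eqref{eq:sum} is at most $2^{m-\delta mN/16}+\rho_m^{\delta N/8}$. As $\rho_m\to0$ for $m\to\infty$, a large constant $m$ gives~\eqref{eq:sum}.

Let $q>m$ be a prime, and put $\hat\mu(w)=\sum_X\mu(X)e^{2\pi i\,w(X)/q}$. The mean of $|\hat\mu(w)|^{2m}$ is the probability that two independent sums of $m$ samples agree modulo $q$. As $q>m$, they then agree over $\ZZ$, so this mean is at most $2^{-11N}$. Moreover,
\[
\mu\{X:w(X)=0\}=\frac1q\Big(1+\sum_{j=1}^{q-1}\hat\mu(jw)\Big).
\]
If this is less than $1/(2q)$, then $|\hat\mu(jw)|>1/(2q)$ for some $j\in[q-1]$. Each $jw$ is uniformly distributed, so by Markov's inequality this has probability at most $q(2q)^{2m}2^{-11N}$, which is at most $2^{-10N}$ for large $N$.
\end{proof}

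The steps will be split into $p$ groups, and the constraints will follow the edges of an expander on these groups. Let $p\ge2$ and $1/\gamma\ge2$ be integers, and let $\Delta=5/\gamma^2$. Fix a connected graph $G$ on $[p]$, of maximum degree at most $\Delta$, in which any two disjoint sets of at least $\gamma p$ vertices each are joined by an edge.

To see that $G$ exists, take a Hamilton path and, for each of $2/\gamma^2$ independent random permutations $\psi$ of $[p]$, add the edges $\{i,\psi(i)\}$ with $\psi(i)\ne i$. For two given disjoint sets as above, one permutation maps no vertex of the first into the second with probability at most $(1-\gamma)^{\gamma p}\le e^{-\gamma^2p}$. So the construction fails with probability at most $3^pe^{-2p}<1$.

We use a closure operation of the kind familiar from proof complexity~\cite{AR}. A set $H\subseteq[p]$ is \emph{closed} if $H=[p]$, or if $G-H$ is connected and has at least $\gamma p$ vertices. For any $H$, the graph $G-H$ has at most one component $K$ with at least $\gamma p$ vertices. Let $\cl(H)=[p]\setminus K$ if $K$ exists, and $\cl(H)=[p]$ otherwise. Then $\cl(H)$ is closed, and so is $\emptyset$.

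\begin{lemma}\label{lem:cl}
\begin{enumerate}[(i)]
\item Every closed set containing $H$ contains $\cl(H)$.
\item $|\cl(H)\setminus H|\le3\gamma p$.
\item For every finite chain $H_1\subseteq\cl(H_1)\subseteq H_2\subseteq\cl(H_2)\subseteq\cdots$ we have $\sum_i|\cl(H_i)\setminus H_i|\le4\gamma p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If the closed set is not $[p]$, its complement is connected, avoids $H$ and has at least $\gamma p$ vertices. So $K$ exists and contains this complement.

(ii) If $K$ exists, then $\cl(H)\setminus H$ has no edge to $K$, and so has fewer than $\gamma p$ vertices. Otherwise all components of $G-H$ have fewer than $\gamma p$ vertices. If they had more than $3\gamma p$ vertices in total, some union of them would have between $\gamma p$ and $2\gamma p$ vertices. It would have no edge to the more than $\gamma p$ other vertices of $G-H$, a contradiction.

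(iii) The indices $i$ with $\cl(H_i)\ne[p]$ form an initial segment. If it is nonempty, let $K$ be the complement of the last closure in it. The sets $\cl(H_i)\setminus H_i$ in this segment are disjoint from each other and from $K$, and have no edge to $K$. So they have fewer than $\gamma p$ vertices in total. The next index contributes at most $3\gamma p$ by (ii), and later ones contribute nothing.
\end{proof}

Next we define the functions whose complexity we bound. Take $\ell$ disjoint copies of $G$, called \emph{layers}, on the vertex set $V=[p]\times[\ell]$. Closures in $V$ are taken layer by layer. Every vertex $v$ has a set $D_v$ of $D$ possible values. For every edge $uv$ and all $a\in D_u$, $a'\in D_v$ there is a Boolean variable $x_{uv}(a,a')$. An input $x$ \emph{accepts} a partial assignment $\alpha$ of values to vertices if $x_{uv}(\alpha_u,\alpha_v)=1$ for every edge $uv$ inside the domain $\dom\alpha$. Given a set $\Omega$ of total assignments, let $f(x)=1$ if $x$ accepts some $\omega\in\Omega$, and $f(x)=0$ otherwise.

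We treat two cases together. In both, $k$ is sufficiently large and $p\le k$.
\begin{description}
\item[Case R] (for regular constraints). Here $\gamma$ is a constant, $\ell=3$, and
\[
b=3\lceil\gamma^{-1}\log k\rceil,\qquad p=\lfloor(k-3)/b\rfloor,\qquad N=pb.
\]
Partition $[N]$ into groups $S_1,\dots,S_p$ of size $b$. The values of the vertex $(i,j)$ are the subsets of $S_i$ of size $b/3$. An assignment is in $\Omega$ if, for every $i$, the values of $(i,1),(i,2),(i,3)$ partition $S_i$. Let $q$ be the prime given by Lemma~\ref{lem:hash} for $\delta=\gamma^2/2$.
\item[Case U] (for user-independent constraints). Here $\ell=1$, $q=2$, and $\Omega$ consists of all $D^p$ total assignments. We choose $\gamma$, $p$ and $D$ later.
\end{description}
A \emph{term} is a partial assignment whose domain is closed in every layer. A layer is \emph{full} in a term if all its vertices are assigned. A term is \emph{large} if it has at least two full layers in Case R, or a full layer in Case U. Otherwise it is \emph{small}. In both cases, a large term is contained in at most one member of $\Omega$.

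We now draw a random input $y$. First, every pair $(v,a)$ with $a\in D_v$ gets a \emph{charge} in $\ZZ_q$. In Case R, we choose $w\colon[N]\to\ZZ_q$ uniformly, and the charge of $(v,a)$ is $w(a)$. In Case U, the charge is $1$ if $v=(1,1)$ and $0$ otherwise. A \emph{label} of $(v,a)$ is a vector over $\ZZ_q$, indexed by the neighbours of $v$, whose entries sum to the charge. A pair has at most $Q=q^\Delta$ labels. Given the charges, choose a label $h(v,a)$ for every pair, uniformly and independently, and set
\[
y_{uv}(a,a')=1\iff h(u,a)_v+h(v,a')_u=0 .
\]
A term $\alpha$ is \emph{neutral} if the charges of the pairs $(v,\alpha_v)$ sum to zero in each of its full layers. Summing the equations above over a layer shows that every term accepted by $y$ is neutral. In Case U no member of $\Omega$ is neutral, so $f(y)=0$. In Case R the three layer sums of any $\omega\in\Omega$ add up to $w([N])$, so $f(y)=0$ whenever $w([N])\ne0$.

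The next lemma says that neutrality is the only obstacle to acceptance.

\begin{lemma}\label{lem:ext}
\begin{enumerate}[(i)]
\item Fix the charges, and let $\beta\subseteq\alpha$ be terms with $\alpha$ neutral. Any labels of the pairs of $\beta$ which make $\beta$ accepted extend to labels of the pairs of $\alpha$ which make $\alpha$ accepted.
\item For every small term $\alpha$, the probability that $y$ accepts $\alpha$ and $f(y)=0$ is at least $\theta=Q^{-\ell p}/(2q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Consider a layer that is not full in $\beta$, and let $K$ be its connected set of vertices outside $\dom\beta$. For a vertex $v\in\dom\alpha$ of the layer, let $z_v$ be the charge of $(v,\alpha_v)$. Choose $z_v$ for its other vertices so that $\sum_vz_v=0$. If there are no other vertices, this equation holds by neutrality.

We look for a function $\varphi$ on the ordered pairs of adjacent vertices of the layer such that $\varphi(u,v)=-\varphi(v,u)$ and $\sum_u\varphi(v,u)=z_v$ for all $v$, and such that $\varphi(v,\cdot)$ is the given label for $v\notin K$. The given labels determine $\varphi$ on all edges not inside $K$, consistently since $\beta$ is accepted. Take a rooted spanning tree of $K$, and put $\varphi=0$ on the other edges inside $K$. Going from the leaves to the root, choose $\varphi$ on the tree edges so that the equation holds at every vertex but the root. It then holds at the root too, since both sides sum to zero over the layer. The vectors $\varphi(v,\cdot)$ are the required labels.

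(ii) If $\alpha$ is neutral, then by (i) with $\beta=\emptyset$ it is accepted with conditional probability at least $Q^{-\ell p}$. In Case U it is always neutral, and we are done. In Case R we need $\alpha$ to be neutral and $w([N])\ne0$. If $\alpha$ has no full layer, this has probability $1-1/q$. Otherwise it has exactly one, and the union $X$ of the values in that layer has size $N/3$. Then $w(X)$ and $w([N]\setminus X)$ are independent and uniform, so the probability is $(1-1/q)/q\ge1/(2q)$.
\end{proof}

We can now prove the sunflower lemma that we need. Put
\[
L=Qk^3,\qquad M=(2L)^{\ell p}D^{4\ell\gamma p},\qquad
\eta=\begin{cases}e^{-k^2/(48q)}+2^{-10N}&\text{in Case R,}\\ e^{-k^2/(48q)}&\text{in Case U.}\end{cases}
\]
We use Janson's inequality~\cite[Theorem 2.14]{JLR} in the following form. Let $W$ be a random subset of a finite set, with elements chosen independently, and let $(E_i)$ be a finite family of nonempty subsets. Let $\lambda=\sum_i\Pr[E_i\subseteq W]$, and let $\Lambda$ be the sum of $\Pr[E_i\cup E_j\subseteq W]$ over all ordered pairs $(i,j)$ with $E_i\cap E_j\ne\emptyset$, including $i=j$. Then $W$ contains no $E_i$ with probability at most $e^{-\lambda^2/(2\Lambda)}$.

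\begin{lemma}\label{lem:sun}
Let $\cF$ be a set of more than $M$ small terms. There are $\cF'\subseteq\cF$ with $|\cF'|\ge2$ and a small term $\beta$, contained in all members of $\cF'$, such that for every $\cF''\subseteq\cF'$ with $|\cF''|\ge|\cF'|/2$,
\[
\Pr[\,y\text{ accepts }\beta\text{ but no member of }\cF''\,]\le\eta .
\]
\end{lemma}
\begin{proof}
Let $H$ be the most frequent domain in $\cF$. Start with $\beta=\emptyset$, and let $\cF'$ consist of the terms with domain $H$. Suppose that some assignment to a nonempty set $I\subseteq H\setminus\dom\beta$ is contained in more than $L^{-|I|}|\cF'|$ members of $\cF'$. Add it to $\beta$, and discard the members not containing it. Then extend $\beta$ to the closure of its domain in the way that is most frequent in $\cF'$, and again discard the members not containing $\beta$. By Lemma~\ref{lem:cl}(i), the closure lies in $H$. Repeat this as long as possible.

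By Lemma~\ref{lem:cl}(iii), the closures add at most $4\ell\gamma p$ vertices in total. So at the end
\[
|\cF'|\ge|\cF|\,2^{-\ell p}L^{-\ell p}D^{-4\ell\gamma p}>1 .
\]
In particular $J=H\setminus\dom\beta$ is nonempty. The term $\beta$ is small, as it lies in a small term. Moreover,
\begin{equation}\label{eq:spread}
\text{every assignment to a set }I\subseteq J\text{ lies in at most }L^{-|I|}|\cF'|\text{ members of }\cF'.
\end{equation}

Fix $\cF''$. Call the charges \emph{good} if $\beta$ is not neutral, or if at least a $1/(2q)$ fraction of $\cF''$ is neutral. If every layer contained in $H$ is full in $\beta$, the charges are always good. Otherwise we are in Case R, exactly one layer is contained in $H$, and at least $\gamma p$ of its vertices lie in $J$, because $\dom\beta$ is closed. For $\alpha\in\cF''$, let $X_\alpha\subseteq[N]$ be the union of the values of $\alpha$ in that layer. This set determines those values, and $\alpha$ is neutral if and only if $w(X_\alpha)=0$. By~\eqref{eq:spread} and $b\le4\gamma^{-1}\log k$, for uniformly random $\alpha\in\cF''$ each outcome of $X_\alpha$ has probability at most
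\[
2L^{-\gamma p}\le2\cdot2^{-3\gamma p\log k}\le2\cdot2^{-3\gamma^2N/4}\le2^{-\gamma^2N/2}.
\]
By Lemma~\ref{lem:hash}, the charges are good except with probability $2^{-10N}$.

Now fix good charges, and labels of the pairs of $\beta$ which make $\beta$ accepted. Then $\beta$ is neutral, so the set $\cG$ of neutral members of $\cF''$ has size at least $|\cF'|/(4q)$. For $\alpha\in\cG$, Lemma~\ref{lem:ext}(i) prescribes a label for each pair $(v,\alpha_v)$ with $v\in J$. Let $E_\alpha$ be the set of these $|J|$ triples (vertex, value, label), and let $W=\{(v,a,h(v,a)):v\in J,\ a\in D_v\}$. If $E_\alpha\subseteq W$, then $y$ accepts $\alpha$. It remains to bound the probability that $W$ contains no $E_\alpha$.

This probability does not decrease if $W$ instead contains every triple independently with probability $1/Q$. To see this, change the distribution for one pair $(v,a)$ at a time, as in~\cite{McDiarmid}, and condition on all other pairs. Each $E_\alpha$ has at most one triple for $(v,a)$. So either $W$ already contains some $E_\alpha$, or it does so exactly when it meets a certain set $Z$ of triples for $(v,a)$. One uniform label meets $Z$ with probability at least $|Z|/Q$, and the independent choice does so with probability at most $|Z|/Q$.

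We apply Janson's inequality to the independent choice. Here $\lambda=|\cG|Q^{-|J|}$. For nonempty $I\subseteq J$, by~\eqref{eq:spread} there are at most $|\cG|^2(4q/L)^{|I|}$ ordered pairs of sets $E_\alpha$ whose common triples are exactly those at $I$. For each of them, the union lies in $W$ with probability $Q^{|I|-2|J|}$. Since $|J|\le3k$,
\[
\frac{\Lambda}{\lambda^2}\le\sum_{\emptyset\ne I\subseteq J}\Big(\frac{4qQ}{L}\Big)^{|I|}\le\Big(1+\frac{4q}{k^3}\Big)^{3k}-1\le\frac{24q}{k^2}.
\]
So $W$ contains no $E_\alpha$ with probability at most $e^{-k^2/(48q)}$.
\end{proof}

Next, we turn this into a bound on circuit size. The freedom to choose $\cF''$ is what lets us handle real gates.

\begin{lemma}\label{lem:approx}
Let $M'=M^2D^{3\ell\gamma p}$. Every monotone circuit for $f$ has size at least $\min\{|\Omega|,\theta/\eta\}/M'$.
\end{lemma}
\begin{proof}
For $\omega\in\Omega$, let $x^\omega$ be the input in which exactly the variables $x_{uv}(\omega_u,\omega_v)$ are $1$. We identify a node $g$ with the function that it computes. Let $\cP$ be a set of pairs $(\alpha,\nu)$, where $\alpha$ is a term and $\nu\in\RR$. We say that, at the node $g$,
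\begin{itemize}
\item $\cP$ \emph{covers} $\omega$ if some $(\alpha,\nu)\in\cP$ has $\alpha\subseteq\omega$ and $\nu\ge g(x^\omega)$;
\item $\cP$ is \emph{sound} for $y$ if $g(y)\ge\nu$ for every $(\alpha,\nu)\in\cP$ such that $y$ accepts $\alpha$.
\end{itemize}
In topological order, we build for every node $g$ a set $\cP_g$ of at most $M$ pairs, all with small terms. The construction does not depend on $y$.

We start from an initial set. For a constant $\nu$, it is $\{(\emptyset,\nu)\}$. For a variable $x_{uv}(a,a')$, it consists of $(\emptyset,0)$ and all $(\alpha,1)$ with $\dom\alpha=\cl(\{u,v\})$, $\alpha_u=a$ and $\alpha_v=a'$. These sets cover every $\omega$ and are sound for every $y$. For a gate $g=\phi(g_1,g_2)$, take all pairs $(\alpha,\phi(\nu_1,\nu_2))$ such that $(\alpha_1,\nu_1)\in\cP_{g_1}$, $(\alpha_2,\nu_2)\in\cP_{g_2}$, and $\alpha$ is an assignment to $\cl(\dom\alpha_1\cup\dom\alpha_2)$ containing $\alpha_1$ and $\alpha_2$. As $\phi$ is nondecreasing, this set covers $\omega$ whenever both $\cP_{g_i}$ do, and is sound for $y$ whenever both $\cP_{g_i}$ are. By Lemma~\ref{lem:cl}(ii), every initial set has at most $M'$ pairs.

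Now delete all pairs with large terms. This preserves soundness, and at most $M'$ members of $\Omega$ cease to be covered. While more than $M$ pairs remain, proceed as follows. If two pairs have the same term, delete the one with the smaller number; this preserves both properties. Otherwise apply Lemma~\ref{lem:sun} to the terms. Sort $\cF'$ by nonincreasing $\nu$, let $\cF''$ consist of the first $\lceil|\cF'|/2\rceil$ terms, and let $\nu^*$ be the number of the last of these. Replace all pairs $(\alpha,\nu)$ with $\alpha\in\cF'$ and $\nu\le\nu^*$ by the single pair $(\beta,\nu^*)$.

At least two pairs are replaced, so there are at most $M'$ such steps. Every covered $\omega$ stays covered. If the set was sound for $y$ and $y$ accepts a member of $\cF''$, then $g(y)\ge\nu^*$, so the set stays sound. It also stays sound if $y$ does not accept $\beta$. Thus each step destroys soundness with probability at most $\eta$. The final set is $\cP_g$.

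Let the circuit have size $s$, and suppose that $sM'<|\Omega|$. Then some $\omega$ is covered at every node. As $f(x^\omega)=1$, the set of the output node contains a pair $(\alpha,\nu)$ with $\nu\ge1$ and $\alpha$ small. This set is not sound for any $y$ which accepts $\alpha$ and has $f(y)=0$. By Lemma~\ref{lem:ext}(ii) and the union bound, $sM'\eta\ge\theta$.
\end{proof}

It remains to obtain $f$ from a satisfiability function by fixing variables, which does not increase circuit size. In both cases we name the users by means of steps with singleton lists, as in~\cite{Cohen,GW}.

\begin{theorem}\label{thm:reg}
For every $c<1$ there is a constant $r$ such that the following holds for all sufficiently large $k$. There is a template with $k$ steps, three users and at most $k^r$ constraints, each of the form $(1,|T|-1,T)$ with $|T|\le r\log k$, whose satisfiability function requires monotone circuits of size at least $3^{ck}$.
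\end{theorem}
\begin{proof}
Use Case R with $39\gamma<1-c$. Let $U=[3]$. The steps are the elements of $[N]$, three steps $s_1,s_2,s_3$, and $k-3-N$ unconstrained steps. There are two kinds of constraints:
\begin{enumerate}[(1)]
\item $\mathrm{split}(T)$, for all $i\in[p]$ and $T\subseteq S_i$ with $|T|=b/3+1$;
\item $\mathrm{split}(\{s_j\}\cup a\cup a')$, for all $j\in[3]$, all edges $ii'$ of $G$, and all $a\subseteq S_i$ and $a'\subseteq S_{i'}$ of size $b/3$.
\end{enumerate}
Their arity is at most $b$ and their number is at most $p2^b+3p\Delta4^b$, so a suitable $r$ exists.

Fix $A(s_j)=\{j\}$, give all other steps the list $U$, and waive no constraint of the first kind. These constraints say that every user performs at most, and hence exactly, $b/3$ steps of every group. So the authorized plans $\pi$ satisfying them, restricted to $[N]$, correspond to the assignments $\omega\in\Omega$ through $\omega_{(i,j)}=\pi^{-1}(j)\cap S_i$. Such a plan violates $\mathrm{split}(\{s_j\}\cup a\cup a')$ if and only if $\omega_{(i,j)}=a$ and $\omega_{(i',j)}=a'$. Thus the satisfiability function becomes $f$.

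We have $N=k-o(k)$ and $p=O(k/\log k)$, and $Q$ is a constant. The central trinomial coefficient is the largest of at most $(b+1)^2$ numbers with sum $3^b$, so
\[
|\Omega|\ge\big(3^b/(b+1)^2\big)^p=3^{k-o(k)}.
\]
Also $\theta=2^{-o(k)}$ and $\eta\le2^{-9k}$, so $\theta/\eta\ge3^k\ge|\Omega|$. Finally, $k^{3p}\le2^{\gamma N}$ and $D^p\le2^N$ give $M\le2^{15\gamma k+o(k)}$ and $M'\le2^{39\gamma k+o(k)}$. By Lemma~\ref{lem:approx}, the size is at least $3^{k-o(k)}2^{-39\gamma k}\ge3^{ck}$.
\end{proof}

For user-independent constraints we need an estimate of the number $\stir kj$ of partitions of a $k$-set into $j$ blocks. Choosing the least elements of the blocks first gives $\stir kj\le\binom kj j^{k-j}$. Recall that $B_k=2^{(1-o(1))k\log k}$. Hence, for every fixed $\varepsilon>0$ and large $k$,
\begin{equation}\label{eq:stirling}
\stir kj\le2^kk^{(1-\varepsilon)k}<\frac{B_k}{k2^k}\quad\text{for all }j\ge\varepsilon k .
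\end{equation}

\begin{theorem}\label{thm:ui}
For all sufficiently large $k$ there are templates with $k$ steps, at most $k$ users and only user-independent constraints, as follows.
\begin{enumerate}[(a)]
\item For any fixed $c<1$ and a constant $r=r(c)$: there are at most $k^r$ constraints, of arity at most $r$, and the satisfiability function requires monotone circuits of size at least $2^{ck\log k}$.
\item There are $2^{O(\log^6k)}$ constraints, of arity $O(\log^5k)$, and the satisfiability function requires monotone circuits of size at least $B_k2^{-o(k)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d$ maximize $\stir kd$. Then $\stir kd\ge B_k/k$, so $d=o(k)$ by~\eqref{eq:stirling}. Therefore $\binom kd=2^{o(k)}$ and $d^{k-d}\ge B_k2^{-o(k)}$.

For (a), choose a constant $\gamma$ with $17\gamma<1-c$, and let $t=1/\gamma$. For (b), let $1/\gamma=\lceil\log k\rceil^2$ and $t=\lceil\log k\rceil^5$. Let $U=[d]$. The steps are $s_1,\dots,s_d$, then $p=\lfloor(k-d)/t\rfloor$ groups $S_1,\dots,S_p$ of $t$ steps each, and fewer than $t$ unconstrained steps. Use Case U, where the values of vertex $i$ are the $D=d^t$ functions $S_i\to U$. For every edge $ii'$ of $G$ and all values $a$ of $i$ and $a'$ of $i'$, introduce the constraint which is violated by $\pi$ exactly when
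\[
\pi(s)=\pi(s_{a(s)})\text{ for all }s\in S_i\quad\text{and}\quad\pi(s)=\pi(s_{a'(s)})\text{ for all }s\in S_{i'}.
\]
These are the user-independent constraints of~\cite[Lemma 2]{GW}. Their arity is at most $4t$, and their number is at most $p\Delta d^{2t}\le k^{4t}$. If we fix $A(s_j)=\{j\}$ and give all other steps the list $U$, the satisfiability function becomes $f$.

Here $|\Omega|=d^{tp}\ge d^{k-d-t}\ge B_k2^{-o(k)}$. Since $\Delta=O(\log^4k)$, we also have $\theta/\eta=\frac14\,2^{-\Delta p}e^{k^2/96}\ge k^k\ge|\Omega|$. Finally $M'=(2L)^{2p}D^{11\gamma p}$, so
\[
\log M'\le\frac{2k}{t}(1+\Delta+3\log k)+11\gamma k\log k .
\]
The right side is $(17\gamma+o(1))k\log k$ in (a), and $O(k/\log k)$ in (b). Both claims follow from Lemma~\ref{lem:approx}.
\end{proof}

All these templates have $2^{o(k)}$ users and constraints. Hence there are no monotone circuits of size $O^*(3^{ck})$ for regular constraints, or of size $O^*(c^kB_k)$ for user-independent constraints, for any $0<c<1$. The standard dynamic program over subsets, and the enumeration of patterns as in~\cite{KGG}, match these bounds.

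\begin{theorem}\label{thm:upper}
The satisfiability function of a template has a circuit of AND and OR gates of size $O^*(3^k)$ if all constraints are regular, and of size $O^*(B_k2^{o(k)})$ if all constraints are user-independent.
\end{theorem}
\begin{proof}
Let $U=[n]$. Suppose that every constraint $\sigma$ is regular, with scope $T_\sigma$ and family $\cE_\sigma$. For $Z\subseteq S$, let $e_u(Z)$ be the conjunction of all $a_{s,u}$ with $s\in Z$ and all $x_\sigma$ with $Z\cap T_\sigma\notin\cE_\sigma$. Let $F_0(X)$ be $1$ for $X=\emptyset$ and $0$ otherwise, and let
\[
F_u(X)=\bigvee_{Z\subseteq X}\big(F_{u-1}(X\setminus Z)\wedge e_u(Z)\big)\qquad(u\in[n],\ X\subseteq S).
\]
Then $F_n(S)$ is the satisfiability function, and there are $3^k$ pairs $Z\subseteq X\subseteq S$.

For user-independent constraints, take the disjunction, over all partitions $P$ of $S$ into at most $n$ blocks, of the following test. All constraints violated by the pattern $P$ are waived, and the blocks of $P$ can be given to distinct authorized users. The first condition is a conjunction of variables. The second is computed by the same recurrence without the variables $x_\sigma$, where $X$ ranges over the unions of blocks and $Z$ is empty or a single block. The total size is $O^*\big(\sum_j2^j\stir kj\big)$. By~\eqref{eq:stirling}, this sum is at most $(2^{\varepsilon k}+1)B_k$ for every fixed $\varepsilon>0$ and large $k$.
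\end{proof}

Finally, we locate the gap between Theorem~\ref{thm:reg} and the algorithm of~\cite{CGY}. By the inclusion--exclusion formula of Bj\"orklund \emph{et al.}~\cite{BHK}, the number of valid plans for regular constraints is the coefficient of $z^k$ in
\[
\sum_{X\subseteq S}(-1)^{k-|X|}\prod_{u\in U}\ \sum_{Z\subseteq X}e_u(Z)z^{|Z|}.
\]
The coefficients of all inner sums can be computed with $O^*(2^k)$ additions by the fast zeta transform. Collecting the terms of each sign, we see that the number of valid plans is the difference of two values computed by a monotone circuit of size $O^*(2^k)$. So base $2$ is achieved with one subtraction, and by Theorem~\ref{thm:reg} no base below $3$ is achieved with none.

\end{document}
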